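# Distributed Asynchronous Dual-Free Optimization with Non-Convex Losses: The Near-Optimal Rate for Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a strongly convex average of smooth losses that are partitioned over a star network. The individual losses may be non-convex, and workers return single-sample gradients in an arbitrary order. We propose the Asynchronous Dual-Free Nested Proximal Point method (Asy-df NPP), which needs neither a delay bound nor unbiased arrivals. Its convergence exponent is an explicit function of the arrival schedule. For each individual schedule, we prove that no randomized first-order method improves this exponent by more than a subpolynomial factor. We also treat convex losses, for which the exponent is different.

## 1 Introduction

The problem studied in this paper is

$$
\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\phi_i(w)+\frac\lambda2\|w\|^2. \tag{1}
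$$

Each $f_i$ is $L$-smooth, $P$ is $\mu$-strongly convex, and $\kappa=L/\mu$. We write $w^*$ for the minimizer and $P^*=P(w^*)$. There are $K$ workers, each storing $m=n/K$ samples.

Dual-free SDCA [15] solves (1) even when the losses are non-convex. Huo and Huang [7] gave an asynchronous version for delays at most $\Delta$. Their bound for convex losses is $O((n+(\Delta+1)\kappa)\log\frac1\epsilon)$ outer iterations. For non-convex losses, their revised version gives $O((n+\kappa^2+\Delta^2\kappa^3)\log\frac1\epsilon)$. Both proofs treat each message as an unbiased estimate of the full gradient. With partitioned data, a delay bound does not imply this.

Later accelerated asynchronous methods [5, 21] use shared data and convex losses. For partitioned convex losses, [6] assumes independent random arrivals, while [12] allows arbitrary delays but uses full local gradients and is not accelerated. Optimal time complexities are known for stochastic optimization with arbitrary worker speeds [16], and for stationary points of large shared finite sums [17].

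The best published rates we know for (1) under a delay bound come from mini-batch methods that wait for all workers in every round. Per factor $\log\frac1\epsilon$, the rates of Katyusha [1] and Katyusha X [2] correspond to

$$
(\Delta+1)\Big(m+\sqrt\kappa+\frac{\sqrt{n\kappa}}K\Big)
\quad\text{and}\quad
(\Delta+1)\Big(m+\sqrt{m\kappa}+\frac{n^{3/4}\sqrt\kappa}K\Big) \tag{2}
$$

messages, for convex and non-convex losses respectively. One slow worker multiplies the whole of either bound. The lower bounds for non-convex losses in [14, 20] are serial. The bound of [20] assumes only mean-square smoothness of its hard instances and applies to linear-span methods. The bound of [14] covers individually smooth losses with a strongly convex average when $\kappa\le\sqrt n$.

In this paper, we attach a number $\Psi(T)$ to the first $T$ arrivals of any schedule. For non-convex losses, we show that the best achievable relative error lies between

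$$
\tfrac1{20}\,e^{-C\Psi(T)}\qquad\text{and}\qquad e^{1-\Psi(T)/\Phi},
$$

where $C$ is an absolute constant and $\Phi=(n\kappa)^{o(1)}$. One method attains the upper bound without knowing the schedule, while the lower bound applies even to methods that know it. With unequal worker speeds, the resulting complexity is polynomially smaller than (2).

The method nests accelerated proximal point iterations [11] and gradient-difference estimators [22]. Its closest relative is gradient sliding [9, 10], which handles a fixed, known splitting of the objective. Recursion over scales also appears in [8]. In our setting the missing part of the objective changes unpredictably, and the available part is only sampled. The lower bound uses Nesterov's chain [13], links split between machines [3], and random rotations with flat regions [4, 18], in a model related to [19]. We add links tuned to the schedule, and a gate that blocks a link until many samples have been queried.

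The result has three limitations:

- The schedule must be independent of the method's random sampling.
- The lower bounds need high dimension.
- We do not remove the factor $\Phi$. In regimes where (2) is already optimal, our upper bound is larger by a subpolynomial factor.

## 2 Asynchronous Dual-Free Nested Proximal Point Method

A *job* for worker $k$ is a pair $(i,w)$, where $i$ is one of its samples. The answer is $(f_i(w),\nabla f_i(w))$. Every worker pulls a job at time $0$. At *tick* $t=1,2,\dots$, worker $k_t$ pushes its answer and pulls a new job. Ticks correspond to the server updates of [7].

The sequence $(k_t)$ is the *schedule*. It is arbitrary but fixed in advance. A job pulled at time $t'$ and pushed at time $t$ has delay $t-t'-1$.

Suppose that worker $k$ has contributed $c_k$ samples. For a threshold $h$, we measure the remaining uncertainty by

$$
\omega_h(c)=\frac{Z+V}{K},\qquad Z=\#\{k:c_k=0\},\qquad
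V=\begin{cases}\displaystyle\max_{k:\,1\le c_k\le h}1/c_k&\text{(convex losses)},\\[2mm]
\displaystyle\Big(\sum_{k:\,1\le c_k\le h}1/c_k\Big)^{1/2}&\text{(non-convex losses)}.\end{cases} \tag{3}
$$

Empty sums and maxima are zero. The term $Z$ accounts for silent workers, and $V$ for sampling error. The function $\omega_h$ is non-increasing in every $c_k$.

Algorithm 1 describes a worker and Algorithm 2 describes the server. With $\bar\kappa=20\kappa$, the parameters are

$$
r=\big\lceil e^{\sqrt{\ln\bar\kappa\,\ln\ln\bar\kappa}}\big\rceil,\quad
J=\Big\lceil\frac{\ln\bar\kappa}{2\ln r}\Big\rceil,\quad
\delta=(10r)^{-3},\quad
\sigma_j=5Lr^{-2j},\quad
\varepsilon_j=\frac{\delta^2\sigma_{j-1}}L,
$$

$$
M=1+\lceil4r\ln(40r)\rceil,\qquad S=\lceil\log_2(3\sqrt\kappa/\delta)\rceil .
$$

### Algorithm 1 Asy-df NPP (Worker $k$)

Repeat:

1. Pull the current request $(x,y)$.
2. If the request is new, draw a fresh uniformly random order $i_1,\dots,i_m$ of the local samples. Start the job list $(i_1,y),(i_1,x),\dots,(i_m,y),(i_m,x)$.
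3. Perform the next job on the list, or any job if there is none. Push the answer.

### Algorithm 2 Asy-df NPP (Server)

**Probe**$(x,y,\varepsilon)$:

1. Post the request $(x,y)$. It is seen from the next tick on. Ignore answers to older requests.
2. For each completed pair of jobs, set $\alpha_i=-\nabla f_i(y)$ and $v_i=\nabla f_i(x)+\alpha_i$. Let $b_k\le m$ count the vectors $v_i$ obtained from worker $k$. Let $\bar v_k$ be their mean, or $0$ if $b_k=0$.
3. As soon as $\omega_{m-1}(b)\le\varepsilon$, return $\frac1K\sum_k\bar v_k$.

**Solve**$_j(y,g)$:

1. If $j=0$, return $y-g/\sigma_0$. Otherwise set $x=z=y$.
2. Repeat $M$ times:
   - Set $u=(rx+z)/(r+1)$ and $x'=u$.
   - Repeat $S$ times:
     - $g'=g+\text{Probe}(x',y,\varepsilon_j)+\sigma_j(x'-y)+(\sigma_{j-1}-\sigma_j)(x'-u)$;
     - $x'\leftarrow\text{Solve}_{j-1}(x',g')$.
   - Update $z\leftarrow x+r(x'-x)$, and then $x\leftarrow x'$.
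3. Return $x$.

**Main loop.** For stages $s=0,1,\dots$:

1. Compute $\nabla P(w^s)$ from the gradients pushed during $\text{Probe}(w^s,w^s,0)$.
2. Set $w^{s+1}=\text{Solve}_J(w^s,\nabla P(w^s))$.

The output $\hat w_T$ is the last $w^s$ computed by tick $T$. Low levels of the recursion probe often and tolerate more silent workers. High levels probe rarely and wait for more data.

## 3 Convergence Analysis

A *window* is a nonempty set $I$ of consecutive ticks. Let $c_k(I)$ count the jobs that worker $k$ both pulls and pushes within $I$, and put $\omega(I)=\omega_{m/2}(c(I))$. Then $\omega(I)\in\{0\}\cup[1/n,1]$, and a single tick has $\omega=1$. The *capacity* of the schedule is

$$
\Psi(T)=\min_{I_1,\dots,I_N}\ \sum_{j=1}^N\psi(\omega(I_j)),\qquad
\psi(\omega)=\ln\Big(1+\frac1{\sqrt{\kappa\omega}}\Big). \tag{4}
$$

The minimum runs over all partitions of $\{1,\dots,T\}$ into windows, and $\psi(0)=\infty$. We also set

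$$
\Phi=\frac{64r}{\delta}\Big(\frac{MS}r\Big)^J+8\ln(1+\sqrt n)
=e^{O(\sqrt{\ln\bar\kappa\,\ln\ln\bar\kappa})}+O(\ln 2n). \tag{5}
$$

In the lower bounds, a *method* is any randomized rule that chooses the jobs and an output $\hat w_T$ from the answers received so far. It may know the whole schedule. We take $w^0=0$ there, and $C$ denotes an absolute constant.

### 3.1 Convex Case

**Assumption 1** The following hold:

- each $f_i$ is convex and $L$-smooth;
- $P$ is $\mu$-strongly convex.

**Theorem 1** Use the convex form of (3). Fix any schedule and any $T\ge1$.

(a) Under Assumption 1, Asy-df NPP satisfies

$$
\mathbb E P(\hat w_T)-P^*\le e^{1-\Psi(T)/\Phi}\,(P(w^0)-P^*). \tag{6}
$$

(b) If $\kappa\ge C$, then for every method there is an instance of Assumption 1 with

$$
\mathbb E P(\hat w_T)-P^*\ge\tfrac1{20}\,e^{-C\Psi(T)\ln(2+\kappa\Psi(T))}\,(P(w^0)-P^*)>0 .
$$

### 3.2 Non-Convex Case

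**Assumption 2** The following hold:

- each $f_i$ is $L$-smooth, and possibly non-convex;
- $P$ is $\mu$-strongly convex.

The next theorem is our main result.

**Theorem 2** Use the non-convex form of (3). Fix any schedule and any $T\ge1$.

(a) Under Assumption 2, Asy-df NPP satisfies (6).

(b) If $\kappa\ge C$, then for every method there is an instance of Assumption 2 with

$$
\mathbb E P(\hat w_T)-P^*\ge\tfrac1{20}\,e^{-C\Psi(T)}\,(P(w^0)-P^*)>0 .
$$

### 3.3 Bounded Delays

When each worker has its own delay bound, the capacity can be evaluated explicitly.

**Corollary 3** Suppose that the delays of worker $k$ are at most $\Delta_k$, where $\Delta_1\ge\dots\ge\Delta_K$. Define

$$
B=\max_{k}\,(\Delta_k+1)\Big[m+\sqrt{\frac\kappa K}\,\big(\sqrt k+a_k\big)\Big],\qquad
a_k=\begin{cases}m^{1/2}&\text{(convex)},\\ m^{3/4}k^{1/4}&\text{(non-convex)}.\end{cases}
$$

Then
$$
\Psi(T)\ge \frac{T}{8B(1+\ln K)^{1/4}} .
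$$
Hence Asy-df NPP reaches relative error $\epsilon\le\frac12$ within $(n\kappa)^{o(1)}B\log\frac1\epsilon$ ticks. If, in addition, each job of worker $k$ lasts at least $(\Delta_k+1)/2$ ticks, then $\Psi(T)\le C(1+T/B)\ln 2n$.

For a common delay bound $\Delta$ and non-convex losses,
$$
B\asymp(\Delta+1)\big(m+\sqrt\kappa+n^{3/4}\sqrt\kappa/K\big).
$$
The delay therefore multiplies $\sqrt\kappa$, in place of the term $\Delta^2\kappa^3$ of [7]. Compared with (2), the term $\sqrt{m\kappa}$ becomes $\sqrt\kappa$.

For unequal speeds, take for example $m=O(1)$ and $\Delta_k\asymp K^{3/2}/\sqrt k$. Then $B\asymp K^{3/2}+K\sqrt\kappa$, whereas both bounds in (2) have order $K^{3/2}\sqrt\kappa$.

## A Proof of Theorems 1(a) and 2(a)

Write $[X]=(\mathbb E\|X\|^2)^{1/2}$. In the non-convex case put $N(x,y)=0$. In the convex case put
$$
N(x,y)^2=\frac1{nL}\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2 .
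$$
In both cases $N$ is a pseudometric, and by [13, Theorem 2.1.5],

$$
N(x,y)^2\le2\big(P(x)-P(y)-\langle\nabla P(y),x-y\rangle\big). \tag{7}
$$

The sequence of tolerances passed to Probe is deterministic. Consequently, all stopping times and all counts $b_k$ depend only on the schedule.

**Lemma 4** Let $\xi=\text{Probe}(x,y,\varepsilon)-(\nabla P(x)-\nabla P(y))$, where $0\le\varepsilon<1$.

(i) Conditionally on the past, $[\xi]\le\varepsilon L\|x-y\|+\sqrt{\varepsilon L}\,N(x,y)$.

(ii) The ticks of a finished or unfinished probe can be split into windows whose total $\psi$-value is at most $8\psi(\max\{\varepsilon/4,1/n\})$.

**Proof.** (i) Let $Z,V$ be the terms of $\omega_{m-1}(b)$. Silent workers cause a bias of norm at most $(Z/K)L\|x-y\|$. Workers with $b_k=m$ contribute no error. The others sample independently and without replacement, so the variance is at most

$$
\frac1{K^2}\sum_{k:\,1\le b_k<m}\frac1{b_km}\sum_{i\text{ on worker }k}\|\nabla f_i(x)-\nabla f_i(y)\|^2 .
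$$

This is at most $(V/K)^2L^2\|x-y\|^2$ in the non-convex case, and at most $(V/K)LN(x,y)^2$ in the convex case. Now use $(Z+V)/K\le\varepsilon$.

(ii) From the start of the probe, successively cut off shortest windows with $\omega\le\varepsilon/4$. Suppose that four such windows $I_1,\dots,I_4$ have passed, and let $c_k=\min_jc_k(I_j)$. By subadditivity, $\omega_{m/2}(c)\le\sum_j\omega(I_j)\le\varepsilon$. A probe still running would have $b_k\ge\min\{m,2c_k\}$, and so $\omega_{m-1}(b)\le\omega_{m/2}(c)\le\varepsilon$. The probe therefore stops by the end of $I_4$.

Its ticks thus form at most four such windows, the last possibly incomplete. Split the final tick off each. That tick has $\omega=1$. The remainder is empty or has $\omega>\varepsilon/4$, and then also $\omega\ge1/n$. ∎

For a $\sigma$-strongly convex function $F$ with minimizer $p$, define
$$
E_F(x)=\sqrt{2(F(x)-F(p))/\sigma}\ \ge\ \|x-p\| .
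$$
If $F'=F+\langle\xi,\cdot\rangle$, then $\min F'\ge F'(p)-\|\xi\|^2/(2\sigma)$. It follows that $E_{F'}(x)\le E_F(x)+\|\xi\|/\sigma$. By symmetry,

$$
|E_{F'}(x)-E_F(x)|\le\|\xi\|/\sigma. \tag{8}
$$

The next lemma is the usual analysis of Nesterov's method, with an error term added.

**Lemma 5** Let $H$ be $\beta$-smooth and $\nu$-strongly convex, where $\nu=\beta/r^2$, with minimizer $p$. Put
$$
W(x,z)^2=\frac2\nu(H(x)-H(p))+\|z-p\|^2 .
$$
Let $u=(rx+z)/(r+1)$, $x^+=u-\nabla H(u)/\beta+e$, and $z^+=x+r(x^+-x)$. Then $\|u-p\|\le W(x,z)$ and

$$
W(x^+,z^+)\le\Big(1-\frac1{2r}\Big)W(x,z)+\sqrt2\,r\|e\| .
$$

**Proof.** Both $\|x-p\|$ and $\|z-p\|$ are at most $W(x,z)$, which gives the first claim.

Suppose first that $e=0$. Put $\theta=1/r$, $g=\nabla H(u)$ and $\bar z=(1-\theta)z+\theta u$. Then $u-x=\theta(z-u)$ and $z^+=\bar z-\theta g/\nu$. Smoothness and strong convexity give

$$
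H(x^+)-H(p)\le(1-\theta)(H(x)-H(p))+\theta\langle g,\bar z-p\rangle-\frac{\theta\nu}2\|u-p\|^2-\frac{\|g\|^2}{2\beta}.
$$

Expanding the square gives

$$
\frac\nu2\|z^+-p\|^2\le(1-\theta)\frac\nu2\|z-p\|^2+\frac{\theta\nu}2\|u-p\|^2-\theta\langle g,\bar z-p\rangle+\frac{\|g\|^2}{2\beta}.
$$

Adding the two inequalities shows that $W^2$ contracts by the factor $1-\theta$.

For general $e$, note that $\|\nabla H\|^2\le2\beta(H-H(p))$. Hence $\sqrt{2(H-H(p))/\nu}$ is $r$-Lipschitz. The error moves $x^+$ by $e$ and $z^+$ by $re$, so it changes $W$ by at most $\sqrt2\,r\|e\|$. ∎

**Lemma 6** Fix $y$, $g$ and $0\le j\le J$. Regard
$$
F(x)=P(x)+\langle g-\nabla P(y),x\rangle+\frac{\sigma_j}2\|x-y\|^2
$$
as $\sigma_j$-strongly convex. Then $[E_F(\text{Solve}_j(y,g))]\le E_F(y)/4$.

**Proof.** Let $p$ minimize $F$, and put $\rho=E_F(y)$. We use induction on $j$.

For $j=0$, the equation $\nabla F(p)=0$ shows that the output is within $(L/\sigma_0)\|y-p\|\le\rho/5$ of $p$. Since $F$ is $(L+\sigma_0)$-smooth, the output has $E_F\le\sqrt{6/5}\,\rho/5\le\rho/4$.

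For $j\ge1$, put $\sigma=\sigma_{j-1}$ and $\beta=\sigma-\sigma_j$. Let $F_u=F+\frac\beta2\|\cdot-u\|^2$, which is $\sigma$-strongly convex. Denote its minimizer by $p_u$ and its minimum by $H(u)$. The Moreau envelope $H$ is $\beta$-smooth and strongly convex with modulus $\sigma_j\beta/(\sigma_j+\beta)=\beta/r^2$. It has minimizer $p$, and $H(p)=F(p)$. Moreover, $p_u=u-\nabla H(u)/\beta$, and both $\|p_u-p\|$ and $\|u-p_u\|$ are at most $\|u-p\|$.

Let $W_t=[W(x,z)]$ after $t$ passes of the outer loop. Since $H\le F$ and $\beta/r^2\ge\frac34\sigma_j$, we have $W_0\le2\rho$.

*Inner loop.* Consider pass $t+1$, and let $A_s=[E_{F_u}(x')]$ after $s$ inner steps. We have $g'=\nabla F_u(x')+\xi$, where $\xi$ is the probe error. Up to a constant, the recursive call therefore works on the function $F_u+\langle\xi,\cdot\rangle$. The induction hypothesis and two applications of (8) give

$$
A_{s+1}\le\frac{A_s}4+\frac54\,\frac{[\xi]}\sigma .
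$$

Consider the pseudometric $\operatorname{dist}(a,b)=\max\{\|a-b\|,N(a,b)/\sqrt\sigma\}$. Inequality (7) yields

$$
\operatorname{dist}(x',p_u)\le E_{F_u}(x'),\qquad
\operatorname{dist}(p_u,p)\le\|u-p\|,\qquad
\operatorname{dist}(y,p)\le\rho .
$$

The middle bound uses $F(p_u)-F(p)\le H(u)-H(p)\le\frac\beta2\|u-p\|^2$. Since $\varepsilon_jL=\delta^2\sigma$, Lemma 4(i) gives $[\xi]/\sigma\le2\delta(A_s+W_t+\rho)$. Thus

$$
A_{s+1}\le\frac{A_s}2+\frac{5\delta}2(W_t+\rho).
$$

Because $\sigma\ge\mu/4$, we have $A_0\le\sqrt{1+L/\sigma}\,W_t\le3\sqrt\kappa\,W_t$. By the choice of $S$,

$$
[x'-p_u]\le A_S\le6\delta(W_t+\rho). \tag{9}
$$

*Outer loop.* Lemma 5 and (9) give $W_{t+1}\le(1-\frac1{4r})W_t+9r\delta\rho$. Hence

$$
W_{M-1}\le2\rho\,e^{-(M-1)/(4r)}+36r^2\delta\rho\le\frac\rho{10r}.
$$

In the last pass,
$$
F(x')-F(p)\le(F_u(x')-H(u))+(H(u)-H(p))\le\frac\sigma2\big(E_{F_u}(x')^2+\|u-p\|^2\big).
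$$
Therefore $[E_F(x')]\le r(A_S+W_{M-1})\le\rho/4$. ∎

**Proof of Theorems 1(a) and 2(a).** In stage $s$, Lemma 6 applies to $F=P+\frac{\sigma_J}2\|\cdot-w^s\|^2$. Since $\sigma_J\le\mu/4$,
$$
0\le\min F-P^*\le\frac{\sigma_J}2\|w^s-w^*\|^2\le\frac14(P(w^s)-P^*).
$$
Using $P\le F$, we obtain

$$
\mathbb E\big(P(w^{s+1})-P^*\mid w^s\big)\le\Big(\frac14+\frac1{16}\Big)(P(w^s)-P^*)\le e^{-1}(P(w^s)-P^*).
$$

A stage contains one probe with tolerance $0$, and $(MS)^{J-j+1}$ probes with tolerance $\varepsilon_j$. By Lemma 4(ii), its ticks split into windows of total $\psi$-value at most

$$
8\ln(1+\sqrt n)+\sum_{j=1}^J(MS)^{J-j+1}\frac{16\,r^{j-1}}{\delta\sqrt{5\kappa}}\le\Phi .
$$

Here we used $MS\ge2r$ and $r^J\le r\sqrt{20\kappa}$. The same bound holds for an unfinished stage. If exactly $s$ stages are complete at tick $T$, then $\Psi(T)\le(s+1)\Phi$. As $s$ is deterministic, (6) follows.

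The estimate in (5) holds because $MS/r=O(\ln^2\bar\kappa)$ and $J\le1+\sqrt{\ln\bar\kappa/\ln\ln\bar\kappa}$. ∎

## B Proof of Theorems 1(b) and 2(b)

Symbols introduced here are local to this appendix. Fix a partition $I_1,\dots,I_N$ attaining (4). All $\omega(I_j)$ are positive, since the partition into single ticks has finite value. Let $\gamma=6C_0/\kappa$, where $C_0\ge1$ is the absolute constant of Step 4. The assumption $\kappa\ge C$ ensures $\gamma\le1$.

We build a chain whose $j$-th part cannot be crossed during $I_j$, except with small probability.

**Step 1: groups of samples.** For the window $I_j$, let $c_k,Z,V$ be as in the definition of $\omega(I_j)$.

- If $Z\ge V$, form one group from all samples of the workers with $c_k=0$.
- If $Z<V$, take every worker with $1\le c_k\le m/2$. In the convex case, take only one such worker, with the smallest $c_k$. On each chosen worker form $2c_k$ disjoint groups of $\lfloor m/(2c_k)\rfloor$ samples.

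Let $\pi_{j,g}=|g|/n$ be the mass of group $g$. In the non-convex case put $\omega_j=\|\pi_j\|_2$. In the convex case let $\omega_j$ be the common mass of the groups. The bound $\lfloor m/(2c_k)\rfloor\ge m/(4c_k)$ gives

$$
\omega(I_j)/8\le\omega_j\le1. \tag{10}
$$

The jobs both pulled and pushed within $I_j$ touch no group when $Z\ge V$. Otherwise they touch at most half of the groups on each worker.

**Step 2: a chain with prescribed link strengths.** Given $\varepsilon_1,\dots,\varepsilon_Q\in(0,1]$, put

$$
\theta_l=\min\{1,\sqrt{\gamma/\varepsilon_l}\},\qquad
\rho_l=\frac\gamma{\varepsilon_l\theta_l},\qquad
\gamma_l=\frac{\gamma\rho_l}{(1+\rho_l)\theta_l}\in[\gamma/2,\gamma],
$$

and set $\theta_{Q+1}=1$ and $\gamma_{Q+1}=\gamma$. For $s\in\mathbb R^{Q+1}$, write $y_l=s_l/\sqrt{\theta_l}$ and

$$
q_l=\sqrt{\gamma/\rho_l}\,(y_l-y_{l+1})=\sqrt{\varepsilon_l}\,s_l-a_ls_{l+1},\qquad
D(s)=-2\gamma y_1+\sum_{l=1}^{Q+1}\gamma_ls_l^2 .
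$$

Since $\rho_l,\theta_{l+1}\ge\sqrt\gamma$, we have $a_l\le1$. If $\varepsilon_{l+1}=\varepsilon_l$, then $a_l=\sqrt{\varepsilon_l}$.

The quadratic $D+\sum_lq_l^2$ is minimized at $y_1=1$, $y_{l+1}=y_l/(1+\rho_l)$. Indeed, at this point $(y_l-y_{l+1})/\rho_l=y_{l+1}$, and each stationarity equation reduces to $\gamma y_{l+1}-\gamma y_l+\gamma_l\theta_ly_l=0$, with $y_{Q+2}=0$. The minimum is $-\gamma$, and the last coordinate of the minimizer is

$$
s^\star=\prod_{l=1}^Q(1+\rho_l)^{-1}.
$$

We choose the strengths as follows.

- *Non-convex case.* Each window has one link. Put $\bar\omega_j=\max\{\omega_j,\gamma\}$ and $\varepsilon_j=\omega_j^2/\bar\omega_j$.
- *Convex case.* Window $j$ has $R+1$ consecutive links of strength $\omega_j$, where $R=\lceil\log_2(20N)\rceil$.

The coordinate $s_l$ belongs to the window of link $l$, and $s_{Q+1}$ belongs to no window. Every link of window $j$ satisfies $1+\rho_l\le(1+\sqrt{\gamma/\omega_j})^4$. By (10) and Bernoulli's inequality, $\ln(1+\rho_l)\le C\psi(\omega(I_j))$. Also $N\le\Psi(T)/\psi(1)\le2\sqrt\kappa\,\Psi(T)$. Hence

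$$
(s^\star)^2\ge\begin{cases}e^{-C\Psi(T)}&\text{(non-convex)},\\ e^{-C\Psi(T)\ln(2+\kappa\Psi(T))}&\text{(convex)}.\end{cases} \tag{11}
$$

**Step 3: gates and losses.** Let $\zeta$ be the convolution of $\max\{1,t\}$ with a smooth even probability density supported in $[-\frac12,\frac12]$. Put $p(a,b)=a\,\zeta(b/a)$ for $a>0$ and $b\ge0$. As a perspective, $p$ is convex. Its partial derivatives $\zeta-t\zeta'$ and $\zeta'$ lie in $[0,1]$. Its second derivatives are $O(1/a)$ and vanish unless $\frac12\le b/a\le\frac32$.

For $\eta>0$, a vector $v$ and a scalar $q$, define

$$
\Gamma_\eta(v,q)=p(\|v\|^2+\eta^2,q^2)-\eta^2 .
$$

This function is smooth and convex, and its Hessian is bounded by an absolute constant. Moreover,

$$
\Gamma_\eta(v,q)=\|v\|^2\quad\text{whenever}\quad2q^2\le\|v\|^2+\eta^2. \tag{12}
$$

As $\eta\to0$, it converges uniformly to a function $\Gamma_0\ge q^2$ with $\Gamma_0(0,q)=q^2$.

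*Non-convex case.* Give window $j$ an additional vector $x_j$, with one coordinate per group. Put
$$
u_j=\pi_j/\omega_j,\qquad v_j=3\big(\sqrt{\bar\omega_j}\,x_j-\sqrt{\varepsilon_j}\,s_ju_j\big).
$$
For $z=(s,x_1,\dots,x_N)$, define

$$
g_i(z)=D(s)+\sum_j\big(\Gamma_\eta(v_j,q_j)-\|v_j\|^2\big)
+18\sum_j\big(\bar\omega_j\|x_j\|^2+\varepsilon_js_j^2-2s_jx_{j,[i]}\big). \tag{13}
$$

Here $[i]$ is the group of window $j$ that contains $i$. If there is no such group, the cross term is omitted. By (12), link $j$ is inactive until $x_j$ is nearly aligned with $u_j$. Each loss couples $s_j$ to just one coordinate of $x_j$.

The average of $x_{j,[i]}$ over $i$ is $\omega_j\langle u_j,x_j\rangle$, and $\omega_j^2=\bar\omega_j\varepsilon_j$. Therefore

$$
\frac1n\sum_ig_i=D(s)+\sum_j\big(\Gamma_\eta(v_j,q_j)+\|v_j\|^2\big).
$$

Since $\|x_j\|^2\le2s_j^2+2\|v_j\|^2/(9\gamma)$, we have $\gamma_js_j^2+\|v_j\|^2\ge\frac\gamma6(s_j^2+\|x_j\|^2)$. So the average is $\gamma/3$-strongly convex.

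*Convex case.* For each of the first $R$ links of a window, let $A_l$ be an independent, uniformly random group of that window. For the last link, let $A_l=\{1,\dots,n\}$. With $z=s$, define

$$
g_i(z)=D(s)+\sum_{l:\,i\in A_l}\frac n{|A_l|}\,\Gamma_\eta(0,q_l). \tag{14}
$$

Each $g_i$ is $\gamma$-strongly convex. For the first $R$ links of a window, $(n/|A_l|)q_l^2=(s_l-s_{l+1})^2$.

In both cases, only neighbouring links share variables, so $\|\nabla^2g_i\|$ is bounded by an absolute constant. At $\eta=0$, the average of the $g_i$ has minimum $-\gamma$, and its minimizer has $s_{Q+1}=s^\star$.

**Step 4: flattening and rotation.** Put $\delta=\eta/(6\sqrt n)$. Call a coordinate *small* if its absolute value is less than $\delta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[4,\infty)$.

Multiply every quadratic monomial $z_az_b$ in $D$, and in the last sum of (13), by $\chi((z_a^2+z_b^2)/\delta^2)$. The coefficients are bounded, and each coordinate occurs in at most three of these monomials. By scaling, the Hessian of the resulting change has norm at most an absolute constant $C_1\ge1$. This Hessian is supported on the coordinates with $|z_a|\le2\delta$.

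Next add $C_1\sum_ah(z_a)$. Here $h$ is smooth and even, $0\le h''\le1$, $h(t)=t^2/2$ for $|t|\le2\delta$, and $h''(t)=0$ for $|t|\ge3\delta$. The total change is now convex and $2C_1$-smooth. It tends to zero locally uniformly as $\eta\to0$.

Write the modified function as $\frac{C_1}2\|z\|^2+G_i(z)$. Thus $G_i$ is a sum of four kinds of terms:

- the linear term of $D$;
- the link terms, from the first sum of (13) or the sum in (14);
- the damped monomials;
- the terms $C_1(h(z_a)-z_a^2/2)$.

Let $z^\eta$ minimize the average of the modified functions. By uniform strong convexity, its coordinate $s_{Q+1}$ tends to $s^\star$, and the minimum tends to $-\gamma$, as $\eta\to0$. The value at $0$ is $0$.

Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns, where $d_0=\dim z$. Define

$$
f_i(w)=\frac{C_1}2\|w\|^2+\vartheta(w)\,G_i(U^\top w),\qquad
\vartheta(w)=1-\chi\Big(\frac{\ln(1+\|w\|^2)}\Lambda\Big).
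$$

The function $G_i$ grows at most quadratically and its gradient at most linearly. Hence the terms of $\nabla^2f_i$ that contain derivatives of $\vartheta$ are $O(1/\Lambda)$, uniformly in $w$, $U$ and $d$. The other terms form a convex combination of $C_1I$ and the Hessian without the cutoff.

Choose $\Lambda$ so large that the $O(1/\Lambda)$ terms have norm at most $\gamma/6$, and $\vartheta=1$ on the ball of radius $\|z^\eta\|+1$. Then:

- each $f_i$ is $C_0$-smooth, for an absolute constant $C_0$;
- $P$ is $\gamma/6$-strongly convex, and so is each $f_i$ in the convex case;
- $w^*=Uz^\eta$.

Multiplication by $L/C_0$ gives an instance of the required assumption and leaves relative errors unchanged. For any $0\le\lambda\le\mu$ it has the form (1), with a convex average loss, and with convex losses in the convex case. We continue with the unscaled functions.

**Step 5: what a method can learn.** We define a simulated run that maintains a set $\mathcal R_t$ of *revealed* coordinates, starting from $\mathcal R_0=\emptyset$. At the first tick of $I_j$, reveal all coordinates of earlier windows and the first $s$-coordinate of window $j$.

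A job $(i,w)$ pulled at time $t$ has at most one *exposed term*:

- for $t=0$, the linear term;
- for $t\in I_j$ in the non-convex case, the damped monomial $s_jx_{j,[i]}$;
- for $t\ge1$ in the convex case, link $l$ if $i\in A_l$, where $s_l$ is the last coordinate in $\mathcal R_t$.

When the job is pushed, reveal the variables of its exposed term. Compute its simulated answer by keeping in $G_i$ only the exposed term and the terms whose variables all lie in $\mathcal R_t$. In the convex case, abort the run if the last coordinate of a window is revealed during that window. The coordinate $s_{Q+1}$ is never revealed.

*The simulated answer is correct if all coordinates of $U^\top w$ outside $\mathcal R_t$ are small.* This condition is open, so it suffices to show that every omitted term vanishes under it. For the damped monomials and the $h$-terms this holds by construction. For the omitted links of (14), it follows from (12), since $|q_l|\le2\delta$.

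It remains to consider an omitted link $j$ of (13). The coordinate $s_{j+1}$ is small. By Step 1, the unrevealed coordinates of $x_j$ carry at least half of $\|u_j\|^2=1$. Restricting $v_j$ to these coordinates gives

$$
\|v_j\|\ge3\sqrt{\varepsilon_j/2}\,|s_j|-3\delta\sqrt n .
$$

Hence $|q_j|\le\sqrt{\varepsilon_j}|s_j|+\delta\le(\|v_j\|+\eta)/2$. By (12), the link term vanishes.

*The run aborts with probability at most $1/20$.* Let $l$ be one of the first $R$ links of window $j$. Fix all randomness except $A_l$. Whether $s_l$ is revealed during $I_j$ does not depend on $A_l$.

Now run the simulation with $A_l=\emptyset$. The jobs within $I_j$ touch at most half of the groups. If the actual $A_l$ is untouched, the two runs agree through $I_j$, and $s_{l+1}$ is not revealed in that window. Each link therefore at least halves the probability of advancing. The abort probability is at most $N2^{-R}\le1/20$.

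*Unrevealed coordinates are small with probability at least $19/20$.* Fix the method's random seed and the sets $A_l$. In the simulated run, each query, the output, and the choice of which columns to reveal next depend only on the columns already revealed. Given these, every other column of $U$ is uniform on the unit sphere of their orthogonal complement.

Let $R_0=e^{2\Lambda}$. For a query or output of norm at most $R_0$, Chebyshev's inequality shows that a given unrevealed coordinate fails to be small with probability at most $R_0^2/(\delta^2(d-d_0))$. There are at most $(K+T+1)d_0$ such events. For large $d$, their total probability is at most $1/20$. Queries of norm greater than $R_0$ are always answered correctly, because $\vartheta$ vanishes near them.

**Step 6: conclusion.** With probability at least $9/10$, the simulated and true runs coincide, and one of two cases holds. Either $\|\hat w_T\|>R_0$, which implies $\|\hat w_T-w^*\|\ge1\ge s^\star$. Or the coordinate $s_{Q+1}$ of $U^\top\hat w_T$ is small. In both cases, as $\eta\to0$,

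$$
P(\hat w_T)-P^*\ge\frac\gamma{12}(s^\star-o(1))^2,\qquad P(0)-P^*=\gamma+o(1).
$$

Choose $\eta$ so that the ratio is at least $(s^\star)^2/15$. Then choose $\Lambda$, and finally $d$. Averaging over $U$ and the sets $A_l$ gives a fixed instance with expected relative error at least $(s^\star)^2/20$. Both lower bounds now follow from (11). ∎

## C Proof of Corollary 3

Put $p_k=\Delta_k+1$. Worker $k$ pushes at least once in any $p_k$ consecutive ticks. A window of length $\ell$ therefore satisfies $\ell\le(c_k+2)p_k$ for every $k$.

Consider a window with $\omega>0$. Some worker has $c_k\le m/2$, so $\ell\le3mp_1\le3B$. If $Z\ge1$, some silent worker has index at least $Z$. Then $p_Z\ge\ell/2$, which gives $\kappa Z/K\le4B^2/\ell^2$.

If $1\le c_k\le m/2$, then $\ell\le3c_kp_k$. In the convex and non-convex cases respectively, this gives

$$
\frac\kappa{Kc_k}\le\frac{\kappa m}{Kc_k^2}\le\frac{9B^2}{\ell^2},\qquad
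\frac{\kappa^2}{K^2c_k}\le\frac{\kappa^2m^3}{K^2c_k^4}\le\frac{81B^4}{k\,\ell^4}.
$$

In both cases, $\kappa\omega\le13(B/\ell)^2\sqrt{1+\ln K}$. Since $\ln(1+x)\ge x/2$ on $[0,1]$,
$$
\psi(\omega)\ge\frac{\ell}{8B(1+\ln K)^{1/4}} .
$$
Summing over any partition proves the first claim.

For the converse, fix $k$ and consider two partitions.

- In windows of length at most $\lceil p_k/2\rceil$, workers $1,\dots,k$ are silent. Thus $\psi\le\sqrt{K/(\kappa k)}$.
- In windows of length at most $\lceil mp_k/4\rceil$, these workers have counts below $m/2$. Thus $\omega\ge1/n$ in the convex case, and $\omega\ge\sqrt{k/m}/K$ in the non-convex case. In both cases, $\psi\le\sqrt{K/\kappa}\;m/a_k$.

Every such window also has $\psi\le\ln(1+\sqrt n)$. Allowing for one final shorter window, we obtain

$$
\Psi(T)\le\ln(1+\sqrt n)+\frac{4T}{p_k}\min\Big\{\frac{\ln(1+\sqrt n)}m,\ \sqrt{\frac K{\kappa k}},\ \frac1{a_k}\sqrt{\frac K\kappa}\Big\}.
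$$

Taking the index $k$ that attains the maximum in $B$ proves the second claim. ∎
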